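\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{\textbf{The Optimal Prefactor in the Chernoff Bound for Finite State Markov Chains}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper determines exactly when the sums $\sum_{k=1}^n f(X_k)$ along an irreducible finite state Markov chain obey a finite sample Chernoff bound with the large deviations rate and a constant prefactor. Moulos and Anantharam proved such a bound under two assumptions on the positivity pattern of the transition matrix. We remove one assumption, weaken the other, and improve their bound by a factor that is typically of order $1/\sqrt n$, with a single constant for all deviation levels. More generally, whenever the maximizers of $f$ support a cycle, the best prefactor is $n^{\gamma}$ up to at most a logarithmic factor, where $\gamma\ge0$ is given by a formula over spanning forests. A constant prefactor exists if and only if there is such a cycle and $\gamma=0$. This can happen even when the moment generating function does not obey the corresponding bound. Finally, with no assumption on the positivity pattern, we find the smallest shift of the threshold for which each of the two tail bounds is valid.
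\end{abstract}

\section{Introduction}

Consider a Markov chain $(X_k)_{k\ge0}$ on a set $S$ of $s<\infty$ states, with irreducible transition matrix $P$ and stationary distribution $\pi$. We write $\Pr_q$ for its law under the initial distribution $q$, and $\Pr_x$ when it starts at $x$. For $f:S\to\R$ put $Z_n:=\sum_{k=1}^n f(X_k)$ and $\pi(f):=\sum_x\pi(x)f(x)$. We are interested in upper bounds on
\[
\Pr_q(Z_n\ge n\mu)
\]
that hold simultaneously for all $q$, all $n\ge1$ and all $\mu\ge\pi(f)$.

Uniformity in $\mu$ is needed whenever the level is chosen as a function of the sample size. This is the case for the confidence bounds used in Markovian bandit problems, see \citet{Moulos19,Moulos20}, where the level may approach the end of the range of the empirical mean.

\subsection{Chernoff Bound}

Let $\Lambda(\theta)$ be the logarithm of the spectral radius of $\tilde P_\theta(x,y):=P(x,y)e^{\theta f(y)}$. The large deviations rate of $Z_n/n$ is $\Lambda^*(\mu):=\sup_\theta\{\theta\mu-\Lambda(\theta)\}$, see \citet{DZ98}. Throughout the paper we assume that $\Lambda$ is not linear. This only excludes the degenerate case in which $Z_n-n\pi(f)$ stays bounded.

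Finite sample bounds with this rate follow from the counting method of \citet{DLS81}, with a prefactor polynomial in $n$, and from \citet{WH17}, with a prefactor that depends on $\mu$. The work closest to ours is \citet{MA19}. Let $b:=\max_x f(x)$ and $S_b:=\{x:f(x)=b\}$, and let $B$ be the restriction of $P$ to $S_b\times S_b$. Their Theorem~1 gives a constant $K=K(P,f)$ such that
\begin{equation}\label{eq:MA}
\Pr_q(Z_n\ge n\mu)\le Ke^{-n\Lambda^*(\mu)},\quad\text{for all } q,\ n\ge1,\ \mu\ge\pi(f),
\end{equation}
under two assumptions: (A1) $B$ is nonzero and irreducible, and (A2) every state outside $S_b$ can enter $S_b$ in one step. The maximal inequality of \citet{Moulos20} rests on the same conditions.

For a fixed $\mu$, the asymptotics of \citet{BR60}, whose Markov chain versions are due to \citet{Miller61} and \citet{KM03}, contain a further factor of order $1/\sqrt n$. For independent summands \citet{Talagrand95} inserted such a missing factor into finite sample inequalities, see also \citet{FGL12}. Our first result inserts it into \eqref{eq:MA} over the whole range of $\mu$, and under weaker assumptions.

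Denote by $\rho_b$ the spectral radius of $B$, and by $d$ its algebraic multiplicity as an eigenvalue of $B$. Thus $\rho_b>0$ if and only if the transition graph has a cycle, possibly a self-loop, inside $S_b$.

\begin{theorem}\label{thm:chernoff}
Suppose that $\rho_b>0$, and that either $d=1$ or the positivity pattern of $P$ is symmetric, meaning that $P(x,y)>0$ implies $P(y,x)>0$. Then there is $K=K(P,f)<\infty$ such that, for every $q$ and $n\ge1$,
\[
\Pr_q(Z_n\ge n\mu)\le\frac{K\,e^{-n\Lambda^*(\mu)}}{1+(\mu-\pi(f))\sqrt{n(b-\mu)}},\quad\text{for }\pi(f)\le\mu\le b.
\]
\end{theorem}

\begin{remark}
By the Perron-Frobenius theorem, (A1) alone gives $\rho_b>0$ and $d=1$. Hence Theorem~\ref{thm:chernoff} sharpens the theorem of \citet{MA19}, and shows that (A2) is not needed in it.
\end{remark}

\begin{remark}
Fix $f$ and a positivity pattern with a cycle inside $S_b$. Then $d=1$ for almost every $P$ with this pattern. Indeed, $d>1$ requires two irreducible diagonal blocks of $B$ to have the same positive spectral radius, and these radii are nonconstant analytic functions of disjoint sets of rows of $P$.
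\end{remark}

\begin{remark}
Call $f$ \emph{lattice} if its values lie in an arithmetic progression. For every such $f$ the denominator in Theorem~\ref{thm:chernoff} has the right order, in the sense of Remark~\ref{rem:sharp} below.
\end{remark}

\subsection{Optimal Prefactor}

We next ask what happens when the conditions of Theorem~\ref{thm:chernoff} fail. Let $K_n$ be the least $K$ for which the inequality in \eqref{eq:MA} holds at time $n$ for all $q$ and $\mu\ge\pi(f)$, with $K_n=\infty$ if there is none.

The answer depends on the growth rates of the Perron-Frobenius eigenvalue and eigenvector. Let $v_\theta$ be the positive right eigenvector of $\tilde P_\theta$, normalized to equal $1$ at a fixed state. By Lemma~\ref{lem:limit} the limits
\[
\beta:=\lim_{\theta\to\infty}\Lambda'(\theta),\qquad
c:=-\lim_{\theta\to\infty}\frac{\log\Lambda''(\theta)}{\theta},\qquad
h(x):=\lim_{\theta\to\infty}\frac{\log v_\theta(x)}{\theta}
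\]
exist and are finite, and $c>0$. Give each \emph{edge}, that is each pair $(x,y)$ with $P(x,y)>0$, the cost
\[
w(x,y):=\beta-f(y)+h(x)-h(y).
\]
A \emph{forest} is a set $F$ of edges, possibly empty, that contains no directed cycle or self-loop and at most one edge out of each state. Following the edges of $F$ from $x$ ends at a state $r_F(x)$, the root of $x$. Let $|F|$ be the number of edges, $w(F)$ their total cost, and $g(F):=\max_x\{h(x)-h(r_F(x))\}\ge0$. For $\tau\ge0$ define
\begin{align*}
\psi(\tau)&:=\max_F\big\{|F|-\tau w(F)+\tau g(F)\big\}-\max_F\big\{|F|-\tau w(F)\big\},\\
\chi(\tau)&:=\psi(\tau)-\tfrac12(1-c\tau)_+,
\end{align*}
and set $\gamma:=\sup_{\tau\ge0}\chi(\tau)$. Both functions are continuous and piecewise linear with finitely many pieces. Moreover $0\le\psi(\tau)\le\tau(\max h-\min h)$, and so $\gamma\ge\chi(1/c)\ge0$. At the tilt $\theta=\tau\log n$, the term $\psi$ measures how far the moment generating function exceeds $e^{n\Lambda(\theta)}$, and the subtracted term is the gain from the missing factor.

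\begin{theorem}\label{thm:prefactor}
If $\rho_b=0$, then $K_1=\infty$. If $\rho_b>0$, then $\gamma\le d-1$ and there is $C=C(P,f)<\infty$ such that
\[
\frac{n^\gamma}{C\log(n+1)}\le K_n\le Cn^\gamma,\quad\text{for all } n\ge1.
\]
When $f$ is lattice the logarithm can be omitted. Consequently, \eqref{eq:MA} holds with some finite $K$ if and only if $\rho_b>0$ and $\gamma=0$.
\end{theorem}

\begin{remark}
The value $\gamma=d-1$ is attained for every $d$ (Example~\ref{ex:ring}), and every value in $[0,1)$ occurs on six states (Example~\ref{ex:six}). The latter example also contains a chain that satisfies \eqref{eq:MA} although $\max_x\E_x e^{\theta Z_n-n\Lambda(\theta)}$ is unbounded over $n\ge1$ and $\theta\ge0$. So a bound on eigenvector ratios, or on the moment generating function, cannot by itself yield the characterization.
\end{remark}

\begin{remark}
Our constants are not explicit. For nonlattice $f$ with $\gamma>0$ we do not determine where $K_n$ lies within the logarithmic gap. The characterization is unaffected by this gap.
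\end{remark}

\subsection{Shifted Thresholds}

Both tail bounds become valid for every positivity pattern once a constant is added to the threshold for $Z_n$. The smallest such constants are
\[
\Delta_1:=\sup_{\tau>0}\frac{\chi(\tau)}{\tau},\qquad
\Delta_2:=\sup_{\tau>0}\frac{\psi(\tau)}{\tau},
\]
which satisfy $0\le\Delta_1\le\Delta_2\le\max h-\min h$. Write
\[
H_n(\mu):=1+(\mu-\pi(f))\sqrt{n(\beta-\mu)_+}.
\]

\begin{theorem}\label{thm:shift}
Let $\Delta\ge0$. In each statement below, $K$ is a finite constant independent of $q$, $n\ge1$, $\mu\ge\pi(f)$ and $\theta\ge0$.
\begin{enumerate}[label=(\alph*)]
\item There is $K$ with $\Pr_q(Z_n\ge n\mu+\Delta)\le Ke^{-n\Lambda^*(\mu)}$ if and only if $\Delta\ge\Delta_1$.
\item The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\Delta\ge\Delta_2$;
\item there is $K$ with $\E_q e^{\theta(Z_n-\Delta)}\le Ke^{n\Lambda(\theta)}$;
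\item there is $K$ with $\Pr_q(Z_n\ge n\mu+\Delta)\le Ke^{-n\Lambda^*(\mu)}/H_n(\mu)$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{remark}
Lower tails are covered by applying the three theorems to $-f$. Also, Lemma~\ref{lem:limit} shows that $\sigma_u^2:=\sup_{\theta\ge0}\Lambda''(\theta)$ is always finite. Hence $\Lambda^*(\mu)\ge(\mu-\pi(f))^2/(2\sigma_u^2)$ for $\mu\ge\pi(f)$, and each of our upper bounds has a Hoeffding type relaxation with the variance proxy of \citet{MA19}.
\end{remark}

\subsection{Organization of Paper}

Section~\ref{sec:family} recalls the exponential family generated by $P$ and describes it at large tilts. Section~\ref{sec:mgf} expresses the size of the moment generating function through forests. Section~\ref{sec:tails} compares tail probabilities with the moment generating function in both directions. Section~\ref{sec:proofs} proves the three theorems and gives the examples. Appendix~\ref{app:limit} contains the proof of Lemma~\ref{lem:limit}.

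We write $U\lesssim V$ when $U\le CV$ for a constant $C$ that depends only on $P$ and $f$, and $U\asymp V$ when in addition $V\lesssim U$. Inequalities between matrices are entrywise, and $\|\cdot\|$ is the maximum absolute row sum.

\section{Exponential Family of Stochastic Matrices}\label{sec:family}

\subsection{Construction}

Put $\rho(\theta):=e^{\Lambda(\theta)}$. Following \citet{Miller61}, define
\[
A_\theta:=\frac{\tilde P_\theta}{\rho(\theta)},\qquad
P_\theta(x,y):=A_\theta(x,y)\frac{v_\theta(y)}{v_\theta(x)}.
\]
The matrix $P_\theta$ is stochastic. The law $\Pr_x^{(\theta)}$ of the corresponding chain has, on paths of length $n$, the density
\begin{equation}\label{eq:RN}
\frac{d\Pr_x^{(\theta)}}{d\Pr_x}=\frac{v_\theta(X_n)}{v_\theta(x)}e^{\theta Z_n-n\Lambda(\theta)}.
\end{equation}
The \emph{weight} of a path is the product of the entries of $A_\theta$ along it. A \emph{loop} is a path that ends where it starts. By \eqref{eq:RN}, the weight of a loop at $x$ is its probability under $\Pr_x^{(\theta)}$.

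We use the following facts from \citet[Lemma~2]{MA19}. The functions $\Lambda$ and $v_\theta$ are analytic on $\R$, and $\Lambda'(\theta)$ is the stationary mean of $f$ under $P_\theta$. Furthermore, $\Lambda''(\theta)$ is the variance of $f(Y)+\phi(Y)-\phi(X)$, where $\phi=\frac{d}{d\theta}\log v_\theta$ and $(X,Y)$ is a stationary transition of $P_\theta$.

If this variance vanished at one $\theta$, then $f(y)+\phi(y)-\phi(x)$ would equal the same number $a$ on all edges. Each $\tilde P_\eta$ would then be diagonally similar to $e^{a\eta}P$, making $\Lambda$ linear. Therefore $\Lambda''>0$ everywhere. By convexity $\Lambda(\theta)\ge\theta\pi(f)$, and so
\begin{equation}\label{eq:dual}
\sup_{\theta\ge0}\{\theta\mu-\Lambda(\theta)\}=
\begin{cases}\Lambda^*(\mu),&\text{if }\mu\ge\pi(f),\\ 0,&\text{if }\mu\le\pi(f).\end{cases}
\end{equation}

\subsection{The Limiting Behavior of the Exponential Family}

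Without (A1) and (A2), the ratios $v_\theta(x)/v_\theta(y)$ may diverge as $\theta\to\infty$, and $P_\theta$ may mix arbitrarily slowly. The following regularity remains.

\begin{lemma}\label{lem:limit}
There are $\beta\in\R$, $c>0$ and $h:S\to\R$ such that, on $\theta\ge-1$,
\begin{enumerate}[label=(\alph*)]
\item $v_\theta(x)\asymp e^{\theta h(x)}$ and $\rho(\theta)\asymp e^{\theta\beta}$, and hence $P_\theta(x,y)\asymp e^{-\theta w(x,y)}$ on every edge;
\item $\Lambda''(\theta)\asymp\beta-\Lambda'(\theta)\asymp e^{-c\theta}$;
\item $\log v_\theta(x)$ and $\log\Lambda''(\theta)$ are Lipschitz functions of $\theta$.
\end{enumerate}
\end{lemma}

Asymptotics of this type are known from max-plus algebra and from the study of Gibbs measures at zero temperature, see \citet{ABG98}, \citet{Bremont03} and \citet{CGU11}. Appendix~\ref{app:limit} gives a direct proof of the form we need.

We record three consequences. By Taylor's theorem and part (c), for $\theta\ge0$ and $|\lambda|\le1$,
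\begin{equation}\label{eq:taylor}
\Lambda(\theta+\lambda)-\Lambda(\theta)-\lambda\Lambda'(\theta)=\tfrac12\lambda^2\Lambda''(\theta)e^{O(|\lambda|)}.
\end{equation}
Next, integrating (b) gives $\Lambda'(\theta)-\pi(f)\asymp1-e^{-\theta}$ for $\theta\ge0$, and therefore
\begin{equation}\label{eq:H}
H_n(\Lambda'(\theta))\asymp1+(1-e^{-\theta})\sqrt{n\Lambda''(\theta)}.
\end{equation}
Finally, $e^{-\theta b}\tilde P_\theta$ converges to the matrix obtained from $P$ by setting the columns outside $S_b$ to zero. Its nonzero eigenvalues are those of $B$, with the same multiplicities. Thus $e^{-\theta b}\rho(\theta)\to\rho_b$, and part (a) shows that $\beta=b$ if $\rho_b>0$, while $\beta<b$ if $\rho_b=0$.

\section{Growth of the Moment Generating Function}\label{sec:mgf}

For $n\ge0$ define
\[
M_n(\theta):=\max_x\E_xe^{\theta Z_n-n\Lambda(\theta)}=\|A_\theta^n\|,\qquad
V_n(\theta):=1+\sqrt{n\Lambda''(\theta)}.
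\]
Since $A_\theta$ has spectral radius one, $M_n(\theta)\ge1$, and \eqref{eq:RN} gives $M_n(\theta)\le\max_{x,y}v_\theta(x)/v_\theta(y)$.

It is easier to compute at a geometric time. For $n\ge1$ let $N_n$ take the value $k\ge0$ with probability $\frac1{n+1}(\frac n{n+1})^k$, so that $\E N_n=n$, and put
\begin{equation}\label{eq:R}
R_n(\theta):=\big\|\E A_\theta^{N_n}\big\|=\big\|(I+n(I-A_\theta))^{-1}\big\|\le\E M_{N_n}(\theta).
\end{equation}

\subsection{Removing Loops}

Bounding the powers of a family of matrices by their resolvents is the idea of the matrix theorem of \citet{Kreiss62}. We need a version that holds at each time scale separately, and we obtain it from nonnegativity.

\begin{lemma}\label{lem:loops}
Let $p:=s!$. There is $C_s\ge1$, depending only on $s$, such that for all $\theta\in\R$ and all integers $n,\ell$ with $0\le\ell\le n/(s^2p)$,
\[
A_\theta^n\le C_sA_\theta^{n-p\ell}.
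\]
\end{lemma}

\begin{proof}
We may assume $\ell\ge1$. Take a path of length $n$ from $x$ to $y$, and cut its first $s^2p\ell$ steps into $sp$ windows of length $s\ell$. Each closed window contains $s+1$ multiples of $\ell$, and at two of them the path is in the same state. So each window contains a loop of length $j\ell$ for some $1\le j\le s$. One value of $j$ occurs in at least $p$ windows. Selecting $p/j$ of these, we get nonoverlapping loops of total length $p\ell$.

The time intervals of the selected loops have endpoints in $\{0,\ell,\dots,s^2p\ell\}$, so the number of possible families of intervals is at most some $C_s$. Fix one family. A path that makes a loop on each of its intervals is determined by those loops and by the path of length $n-p\ell$ from $x$ to $y$ left after deleting them. Its weight is the product of their weights. The shorter path determines the state at which each loop is based, and the loops of a given length at a given state have total weight at most one. Hence each family contributes at most $A_\theta^{n-p\ell}(x,y)$.
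\end{proof}

\begin{corollary}\label{cor:loops}
\begin{enumerate}[label=(\alph*)]
\item For $n\ge1$ and $\theta\in\R$ we have $A_\theta^n\lesssim\E A_\theta^{N_n}$. In particular $M_n(\theta)\lesssim R_n(\theta)$.
\item If $\rho_b>0$, then for each $L\ge1$ there is $C_L$ such that $M_k(\theta)\le C_LM_n(\theta)$ whenever $\theta\ge0$ and $1\le n\le k\le Ln$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) By Lemma~\ref{lem:loops}, at least $n/(s^2p)$ integers $k\in[0,n]$ satisfy $A_\theta^n\le C_sA_\theta^k$. Each of them has $\Pr(N_n=k)\ge1/(e(n+1))$.

(b) The matrix $e^{\theta b}B$ is a principal submatrix of $\tilde P_\theta$, so $M_1(\theta)\le e^{\theta b}/\rho(\theta)\le1/\rho_b$. If $n<k\le\lceil(1+s^{-2})n\rceil$, write $k-n=p\ell+r$ with $1\le r\le p$. Then $p\ell\le k/s^2$, and
\[
M_k(\theta)\le C_sM_{n+r}(\theta)\le C_s\rho_b^{-p}M_n(\theta).
\]
Any $k\le Ln$ is reached from $n$ in a number of such steps bounded in terms of $s$ and $L$.
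\end{proof}

\subsection{A Forest Formula}

Write $P_\theta(F)$ for the product of the entries of $P_\theta$ over the edges of $F$. The matrix-forest theorem \citep[Theorem~3$'$]{CA02}, applied to the Laplacian $I-P_\theta$, states that
\begin{equation}\label{eq:forest}
(I+n(I-P_\theta))^{-1}(x,y)=\frac{\sum_{F:\,r_F(x)=y}n^{|F|}P_\theta(F)}{\sum_Fn^{|F|}P_\theta(F)}.
\end{equation}
The left side equals $\E P_\theta^{N_n}(x,y)$. We read off exponents from these sums, as in the graph method of \citet{FW84}.

\begin{proposition}\label{prop:forest}
Let $n\ge1$, $\tau\ge0$ and $\theta=\tau\log(n+1)$. Then
\[
R_n(\theta)\asymp(n+1)^{\psi(\tau)},\qquad
\frac{R_n(\theta)}{V_n(\theta)}\asymp(n+1)^{\chi(\tau)},
\]
and $R_n(\theta+\lambda)\asymp R_n(\theta)$ for $|\lambda|\le1$.
\end{proposition}

\begin{proof}
We have $A_\theta^k(x,y)=P_\theta^k(x,y)v_\theta(x)/v_\theta(y)$, and there are finitely many forests. So \eqref{eq:forest} and Lemma~\ref{lem:limit}(a) give, for every $\theta\ge-1$,
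\[
R_n(\theta)\asymp\frac{\max_F\,(n+1)^{|F|}e^{\theta(g(F)-w(F))}}{\max_F\,(n+1)^{|F|}e^{-\theta w(F)}}.
\]
This proves the first and last claims. The second follows because $V_n(\theta)\asymp(n+1)^{(1-c\tau)_+/2}$ by Lemma~\ref{lem:limit}(b).
\end{proof}

The next proposition bounds $\psi$ without computing $h$.

\begin{proposition}\label{prop:psi}
If $\rho_b>0$, then $\psi\le d-1$. If in addition the positivity pattern of $P$ is symmetric, then $\psi\equiv0$.
\end{proposition}

\begin{proof}
As $\theta\to\infty$, $A_\theta$ converges to a matrix for which $1$ is an eigenvalue of algebraic multiplicity $d$. Hence there are $\theta_0,\epsilon>0$ such that, for $\theta\ge\theta_0$, at most $d$ eigenvalues of $A_\theta$, counted with multiplicity, are within $\epsilon$ of $1$. Let $z=1+1/n$. Every eigenvalue $\zeta$ of $A_\theta$ lies in the closed unit disc, so $|z-\zeta|\ge\max\{1/n,|1-\zeta|\}$. It follows that $|\det(zI-A_\theta)|\gtrsim n^{-d}$. The adjugate of $zI-A_\theta$ is bounded, and therefore
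\[
R_n(\theta)=n^{-1}\|(zI-A_\theta)^{-1}\|\lesssim n^{d-1}.
\]
For $0\le\theta\le\theta_0$ we have $R_n(\theta)\le\max_{x,y}v_\theta(x)/v_\theta(y)\lesssim1$. Letting $n\to\infty$ in Proposition~\ref{prop:forest} gives $\psi\le d-1$.

For a symmetric pattern we adapt the symmetrization used for reversible chains, as in \citet{Gillman93} and \citet{LP04}. Let $\theta\ge0$, let $D$ be the diagonal matrix with entries $e^{\theta(f(x)-b)/2}\le1$, and put $\hat A:=DA_\theta D^{-1}$ and $\hat h:=h+f/2$. Then
\[
\hat A^k(x,y)\asymp P_\theta^k(x,y)e^{\theta(\hat h(x)-\hat h(y))},
\]
and every edge satisfies $w(x,y)-w(y,x)=2(\hat h(x)-\hat h(y))$. Given a forest $F$ with $r_F(x)=y$, reverse its path from $x$ to $y$. This produces a forest $F'$ with $|F'|=|F|$ and $w(F)-w(F')=2(\hat h(x)-\hat h(y))$. Thus
\[
P_\theta(F)e^{\theta(\hat h(x)-\hat h(y))}\asymp e^{-\theta(w(F)+w(F'))/2}\lesssim P_\theta(F)+P_\theta(F').
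\]
By \eqref{eq:forest} the entries of $\E\hat A^{N_n}$ are bounded, and by Corollary~\ref{cor:loops}(a) so are those of $\hat A^n$. Since
\[
A_\theta^{n+1}=\frac{e^{\theta b}}{\rho(\theta)}PD\hat A^nD
\]
and $e^{\theta b}/\rho(\theta)\le1/\rho_b$, we get $M_n(\theta)\lesssim1$ for all $n$. Then $R_n(\theta)\lesssim1$ by \eqref{eq:R}, which forces $\psi\equiv0$.
\end{proof}

\section{From Moment Generating Functions to Tails}\label{sec:tails}

For $\theta\ge0$ and $n\ge1$ let
\[
W_n(\theta):=\max_x\sup_{t\in\R}\Pr_x(Z_n\ge t)\,e^{\theta t-n\Lambda(\theta)}.
\]
Let $K_n(\Delta)$ be defined like $K_n$, with the event $\{Z_n\ge n\mu+\Delta\}$. Substituting $t=n\mu+\Delta$ and using \eqref{eq:dual}, we find
\begin{equation}\label{eq:weak}
\max\{1,K_n(\Delta)\}=\sup_{\theta\ge0}e^{-\theta\Delta}W_n(\theta).
\end{equation}
Markov's inequality gives $W_n(\theta)\le M_n(\theta)$, and this section quantifies the loss in that step. We work with the measure
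\[
\nu_x(J):=\E_x\big[e^{\theta Z_n-n\Lambda(\theta)};\,Z_n\in J\big],
\]
which is the total weight of the paths of length $n$ from $x$ whose sum lies in $J$. It satisfies
\begin{equation}\label{eq:nu}
\Pr_x(Z_n\ge t)\,e^{\theta t-n\Lambda(\theta)}=\int_{[t,\infty)}e^{-\theta(u-t)}\,\nu_x(du).
\end{equation}

\subsection{Anti-Concentration of the Tilted Chains}

Anti-concentration and local limit estimates for Markov chains are available under a spectral gap \citep{Rao19} or under uniform ellipticity \citep{DS23}. Neither property need hold uniformly along the family $P_\theta$, so we argue from Lemma~\ref{lem:limit} instead.

For a random variable $\xi$ write $Q(\xi):=\sup_t\Pr(\xi\in[t,t+1])$. The Kolmogorov-Rogozin inequality \citep{Rogozin61} states that, for independent $\xi_1,\dots,\xi_k$ and an absolute constant $C_0$,
\begin{equation}\label{eq:KR}
Q(\xi_1+\dots+\xi_k)\le C_0\Big(\sum_{j=1}^k(1-Q(\xi_j))\Big)^{-1/2}.
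\end{equation}

\begin{lemma}\label{lem:anti}
For $n\ge1$ and $\theta\ge0$,
\[
Q_n(\theta):=\max_x\sup_t\Pr_x^{(\theta)}(Z_n\in[t,t+1])\lesssim\frac1{V_n(\theta)}.
\]
\end{lemma}

\begin{proof}
We first show that there is a constant $L>0$ such that
\begin{equation}\label{eq:block}
n\Lambda''(\theta)\ge L\quad\text{implies}\quad Q_n(\theta)\le\frac1{2s}.
\end{equation}
For a single tilt, the argument is the proof of the central limit theorem in \citet{WH17}. By \eqref{eq:RN} and Lemma~\ref{lem:limit}(c), for $|\lambda|\le1$ the density of $\Pr_x^{(\theta+\lambda)}$ with respect to $\Pr_x^{(\theta)}$ is
\[
\exp\big\{\lambda Z_n-n\Lambda(\theta+\lambda)+n\Lambda(\theta)+O(|\lambda|)\big\}.
\]
It integrates to one, so \eqref{eq:taylor} yields
\[
\log\E_x^{(\theta)}e^{\lambda(Z_n-n\Lambda'(\theta))}=\tfrac12\lambda^2n\Lambda''(\theta)e^{O(|\lambda|)}+O(|\lambda|),
\]
uniformly in $x$, $n$ and $\theta\ge0$. Take any sequence of triples $(x,n,\theta)$ along which $\sigma^2:=n\Lambda''(\theta)\to\infty$, and set $\lambda=z/\sigma$ for a fixed real $z$. The right side tends to $z^2/2$. Hence $(Z_n-n\Lambda'(\theta))/\sigma$ converges in law to a standard normal variable, and the distribution functions converge uniformly. The largest probability that $Z_n$ lies in a unit interval therefore tends to zero along the sequence. This proves \eqref{eq:block}.

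Now put $T:=\lceil L/\Lambda''(\theta)\rceil$. Since $\Lambda''$ is bounded on $\theta\ge0$, we have $T\asymp1/\Lambda''(\theta)$. If $n<T$, then $V_n(\theta)\lesssim1$ and there is nothing to prove. Otherwise $k:=\lfloor n/T\rfloor\asymp V_n(\theta)^2$, and conditioning on the first $n-kT$ steps shows that $Q_n(\theta)\le Q_{kT}(\theta)$.

Given $X_0,X_T,\dots,X_{kT}$, the block sums $\xi_j:=Z_{jT}-Z_{(j-1)T}$ are independent. Let $\kappa_j\in[0,1]$ be the value of $Q(\xi_j)$ under this conditional law. It is a function of $X_{(j-1)T}$ and $X_{jT}$. On the event $X_{(j-1)T}=z$, its conditional mean given $X_0,X_T,\dots,X_{(j-1)T}$ is
\[
\sum_y\sup_t\Pr_z^{(\theta)}(Z_T\in[t,t+1],\,X_T=y)\le sQ_T(\theta)\le\tfrac12.
\]
Subtracting these conditional means from the $\kappa_j$ gives martingale differences bounded by one. By Chebyshev's inequality, $\sum_j\kappa_j>3k/4$ has probability at most $16/k$. Applying \eqref{eq:KR} conditionally on the complementary event, we obtain
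\[
Q_{kT}(\theta)\le\frac{2C_0}{\sqrt k}+\frac{16}k\lesssim\frac1{V_n(\theta)}.\qedhere
\]
\end{proof}

\subsection{Upper and Lower Bounds}

Passing from $\Pr_x^{(\theta)}$ to $\nu_x$ by \eqref{eq:RN} would cost an unbounded eigenvector ratio. We avoid this by applying Lemma~\ref{lem:anti} only to a long loop, where the ratio equals one.

\begin{proposition}\label{prop:upper}
For $n\ge1$ and $\theta\ge0$,
\[
W_n(\theta)\lesssim\frac{\max_{0\le k\le n}M_k(\theta)}{1+(1-e^{-\theta})\sqrt{n\Lambda''(\theta)}}.
\]
\end{proposition}

\begin{proof}
Denote the numerator by $M^*$. We claim that, for all $x$ and $t$,
\begin{equation}\label{eq:window}
\nu_x([t,t+1])\lesssim M^*/V_n(\theta).
\end{equation}
If $n<s$ this holds because $V_n(\theta)\lesssim1$. Otherwise let $\ell:=\lfloor n/s\rfloor\ge n/(2s)$. Every path has $X_{i\ell}=X_{j\ell}$ for some $0\le i<j\le s$. Fix $i,j$ and put $m:=(j-i)\ell$. Such a path splits into a loop of length $m$ and a path of length $n-m$ from $x$; the weights multiply and the sums of $f$ add. Once the shorter path is fixed, the loop has a prescribed base and its sum must lie in a prescribed unit interval. These loops have total weight at most $Q_m(\theta)$. So the pair $(i,j)$ contributes at most $M_{n-m}(\theta)Q_m(\theta)$, and \eqref{eq:window} follows from Lemma~\ref{lem:anti}, since $m\ge n/(2s)$.

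For $\theta>0$, splitting the integral in \eqref{eq:nu} into unit intervals gives
\[
W_n(\theta)\lesssim\frac{M^*}{(1-e^{-\theta})V_n(\theta)}.
\]
We also have $W_n(\theta)\le M^*$ for all $\theta\ge0$. The smaller of the two bounds gives the result.
\end{proof}

For $0\le\theta\le1$ we have $W_n(\theta)\le M_n(\theta)\lesssim1$. For $\theta\ge1$ the denominator in Proposition~\ref{prop:upper} is comparable to $V_n(\theta)$, which increases with $n$. Since $M_0=V_0=1$, it follows that for all $\theta\ge0$,
\begin{equation}\label{eq:upper}
W_n(\theta)\lesssim\max_{0\le k\le n}\frac{M_k(\theta)}{V_k(\theta)}.
\end{equation}
A converse holds at the times at which $M_n$ is comparable to $R_n$.

\begin{proposition}\label{prop:lower}
For each $\epsilon>0$ there is $C_\epsilon=C_\epsilon(P,f)$ with the following property. If $n\ge1$, $\theta\ge0$ and $M_n(\theta)\ge\epsilon R_n(\theta)$, then there are $x\in S$ and $t\in\R$ with $|t-n\Lambda'(\theta)|\le C_\epsilon V_n(\theta)$ and
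\[
W_n(\theta)\ge\Pr_x(Z_n\ge t)\,e^{\theta t-n\Lambda(\theta)}\ge\frac{M_n(\theta)}{C_\epsilon(1+\theta V_n(\theta))}.
\]
If $f$ is lattice, then $\theta$ may be replaced by $\min\{\theta,1\}$ in the denominator.
\end{proposition}

\begin{proof}
Write $M=M_n(\theta)$ and $V=V_n(\theta)$, and choose $x$ with $\nu_x(\R)=M$. For $\lambda=\pm1/V$,
\begin{align*}
\int e^{\lambda(u-n\Lambda'(\theta))}\,\nu_x(du)
&\le e^{n(\Lambda(\theta+\lambda)-\Lambda(\theta)-\lambda\Lambda'(\theta))}M_n(\theta+\lambda)\\
&\lesssim R_n(\theta+\lambda)\lesssim R_n(\theta)\le M/\epsilon,
\end{align*}
by \eqref{eq:taylor}, Corollary~\ref{cor:loops}(a) and Proposition~\ref{prop:forest}. Markov's inequality now gives $L=L(\epsilon,P,f)$ such that the interval $J:=\{u:|u-n\Lambda'(\theta)|\le LV\}$ has $\nu_x(J)\ge M/2$.

Divide $J$ into $\lfloor2L\theta V\rfloor+1$ closed intervals of equal length. One of them, say $[t,t']$, has mass at least $M/(2+4L\theta V)$. Since $\theta(t'-t)\le1$, the integral in \eqref{eq:nu} is at least $e^{-1}$ times this mass.

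If $f$ is lattice, then $\nu_x$ is supported on an arithmetic progression whose step does not depend on $n$. Hence $J$ contains at most $CV$ points of the support, with $C=C(\epsilon,P,f)$. Taking $t$ to be the heaviest one makes \eqref{eq:nu} at least $M/(2CV)$, which is the claim for $\theta\ge1$.
\end{proof}

\section{Optimal Chernoff Bounds}\label{sec:proofs}

\subsection{Shifted Thresholds and the Missing Factor}

\begin{proof}[Proof of Theorem~\ref{thm:shift}]
When a bound with constant $K$ is assumed, the implicit constants may also depend on $K$.

(a) Suppose that $\Delta\ge\Delta_1$, so that $\chi(\tau)\le\tau\Delta$ for all $\tau\ge0$. Corollary~\ref{cor:loops}(a) and Proposition~\ref{prop:forest} give $M_k(\theta)/V_k(\theta)\lesssim e^{\theta\Delta}$ for all $k\ge1$ and $\theta\ge0$, and this is trivial for $k=0$. By \eqref{eq:upper} and \eqref{eq:weak}, $K_n(\Delta)$ is bounded.

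Conversely, suppose that $K_n(\Delta)$ is bounded, so that $W_n(\theta)\lesssim e^{\theta\Delta}$ by \eqref{eq:weak}. Fix $\theta\ge0$. As $k\to\infty$, $M_k(\theta)$ stays bounded and $V_k(\theta)\to\infty$. Hence $M_k(\theta)/V_k(\theta)$ attains its maximum $\Gamma$ at some $k_0\ge0$. By \eqref{eq:R} and the concavity of $k\mapsto V_k(\theta)$,
\[
R_n(\theta)\le\Gamma\,\E V_{N_n}(\theta)\le\Gamma V_n(\theta),\quad\text{for all } n\ge1.
\]
If $k_0=0$, then $\Gamma=1$. Otherwise the last display at $n=k_0$ reads $R_{k_0}(\theta)\le M_{k_0}(\theta)$, and Proposition~\ref{prop:lower} gives $\Gamma\lesssim(1+\theta)W_{k_0}(\theta)$. In either case
\[
R_n(\theta)/V_n(\theta)\lesssim(1+\theta)e^{\theta\Delta},\quad\text{for all } n\ge1,\ \theta\ge0.
\]
Put $\theta=\tau\log(n+1)$ and let $n\to\infty$. Proposition~\ref{prop:forest} yields $\chi(\tau)\le\tau\Delta$, so $\Delta\ge\Delta_1$.

(b) If (i) holds, then $M_n(\theta)\lesssim R_n(\theta)\lesssim e^{\theta\Delta}$ by Corollary~\ref{cor:loops}(a) and Proposition~\ref{prop:forest}. This is (ii).

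Assume (ii). If $\pi(f)\le\mu<\beta$, choose $\theta\ge0$ with $\Lambda'(\theta)=\mu$, so that $\Lambda^*(\mu)=\theta\mu-\Lambda(\theta)$. Proposition~\ref{prop:upper} and \eqref{eq:H} give
\[
\Pr_q(Z_n\ge n\mu+\Delta)\le e^{-\theta\Delta}W_n(\theta)e^{-n\Lambda^*(\mu)}\lesssim\frac{e^{-n\Lambda^*(\mu)}}{H_n(\mu)}.
\]
If $\mu\ge\beta$, then $H_n(\mu)=1$, and the bound follows from $W_n\le M_n$ and \eqref{eq:weak}. This proves (iii).

Assume (iii). Fix $\theta\ge1$ and $n\ge1$, and write $m=n\Lambda'(\theta)$, $\sigma^2=n\Lambda''(\theta)$ and $V=1+\sigma$. We start from
\[
\E_xe^{\theta(Z_n-\Delta)-n\Lambda(\theta)}=\int_\R\theta e^{\theta t-n\Lambda(\theta)}\,\Pr_x(Z_n\ge t+\Delta)\,dt.
\]
The range $t<n\pi(f)$ contributes at most one. On the remaining range we use (iii). Testing the supremum that defines $\Lambda^*$ at $\theta\pm1/V$, and using \eqref{eq:taylor}, we have
\[
\theta t-n\Lambda(\theta)-n\Lambda^*(t/n)\le-|t-m|/V+O(1).
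\]
Consequently,
\[
e^{-\theta\Delta}M_n(\theta)\lesssim1+\theta\int_{n\pi(f)}^\infty\frac{e^{-|t-m|/V}}{H_n(t/n)}\,dt.
\]
By Lemma~\ref{lem:limit}(b) there is a constant $\eta>0$ such that $n\beta-m$ and $n(\Lambda'(1)-\pi(f))$ are both at least $2\eta\sigma^2$. For $|t-m|\le\eta\sigma^2$ we then have $n\beta-t\ge\eta\sigma^2$ and $t/n-\pi(f)\ge(\Lambda'(1)-\pi(f))/2$, so that $H_n(t/n)\gtrsim V$. This part of the integral is $O(1)$. The rest is at most $2Ve^{-\eta\sigma^2/V}$, which is also $O(1)$.

Thus $M_n(\theta)\lesssim\theta e^{\theta\Delta}$ for all $n\ge0$ and $\theta\ge1$. By \eqref{eq:R} the same bound holds for $R_n(\theta)$. Taking $\theta=\tau\log(n+1)$ with $\tau>0$, and letting $n\to\infty$, gives $\psi(\tau)\le\tau\Delta$. This is (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chernoff}]
Since $\rho_b>0$, we have $\beta=b$. Under either hypothesis Proposition~\ref{prop:psi} gives $\psi\equiv0$, and so $\Delta_2=0$. Apply Theorem~\ref{thm:shift}(b) with $\Delta=0$.
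\end{proof}

\begin{remark}\label{rem:sharp}
In the setting of Theorem~\ref{thm:chernoff} we have $M_n(\theta)\ge1\gtrsim R_n(\theta)$, so Proposition~\ref{prop:lower} applies to all $n\ge1$ and $\theta\ge0$ with the same $\epsilon$. Suppose that $f$ is lattice. Using \eqref{eq:H} and $\theta t-n\Lambda(\theta)\le n\Lambda^*(t/n)$, we find for every $n$ and $\mu\in[\pi(f),b)$ a state $x$ and a threshold $t$ such that
\[
|t-n\mu|\lesssim1+\sqrt{n(b-\mu)},\qquad
\Pr_x(Z_n\ge t)\gtrsim\frac{e^{-n\Lambda^*(t/n)}}{H_n(\mu)}.
\]
\end{remark}

\subsection{The Order of the Prefactor}

\begin{proof}[Proof of Theorem~\ref{thm:prefactor}]
If $\rho_b=0$, then $\beta<b$ and $\Lambda^*(b)=\infty$. Some state $x$ has $\Pr_x(Z_1\ge b)>0$, and so $K_1=\infty$.

Let $\rho_b>0$. Proposition~\ref{prop:psi} gives $\gamma\le d-1$. By Corollary~\ref{cor:loops}(a) and Proposition~\ref{prop:forest},
\begin{equation}\label{eq:envelope}
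M_k(\theta)\lesssim R_k(\theta)\lesssim(k+1)^\gamma V_k(\theta),\quad\text{for } k\ge1,\ \theta\ge0.
\end{equation}
The upper bound on $K_n$ follows from \eqref{eq:upper} and \eqref{eq:weak}.

For the lower bound, note first that $K_n\ge\Pr_\pi(Z_n\ge n\pi(f))$. This probability is positive for each $n$, because $\E_\pi Z_n=n\pi(f)$, and it tends to $1/2$ by the central limit theorem. Hence $K_n\gtrsim1$. This settles the case $\gamma=0$, and together with \eqref{eq:weak} it shows that $K_n\gtrsim W_n(\theta)$ for every $\theta\ge0$.

Suppose that $\gamma>0$. The function $\chi$ is bounded above and has finitely many linear pieces, so $\chi(\tau)=\gamma$ for some $\tau$. Given $n\ge1$ and an integer $L\ge1$ to be chosen, put
\[
m:=Ln,\qquad\theta:=\tau\log(m+1),\qquad U:=(m+1)^\gamma V_m(\theta).
\]
By \eqref{eq:R}, Proposition~\ref{prop:forest} and \eqref{eq:envelope}, with constants that do not depend on $L$,
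\[
\E M_{N_m}(\theta)\gtrsim U,\qquad
M_k(\theta)\lesssim(1+k/m)^{\gamma+1/2}U\quad\text{for all } k\ge0.
\]
We have $\Pr(N_m<n)\le1/L$, and each moment of $N_m/m$ is bounded uniformly in $m$. Therefore
\[
\E\big[M_{N_m}(\theta);\,N_m\notin[n,Lm]\big]\lesssim\frac UL+\frac UL\,\E(1+N_m/m)^{\gamma+3/2}\lesssim\frac UL.
\]
Fix $L=L(P,f)$ so large that the left side is at most half of $\E M_{N_m}(\theta)$. Then some $k\in[n,L^2n]$ has $M_k(\theta)\gtrsim U$. Corollary~\ref{cor:loops}(b) carries this back to time $n$, and with \eqref{eq:envelope} we get
\[
M_n(\theta)\gtrsim U\ge(n+1)^\gamma V_n(\theta)\gtrsim R_n(\theta).
\]
Proposition~\ref{prop:lower} now gives $W_n(\theta)\gtrsim n^\gamma/(1+\theta)$ in general, and $W_n(\theta)\gtrsim n^\gamma$ for lattice $f$. Since $1+\theta\lesssim\log(n+1)$, the proof is complete.
\end{proof}

\subsection{Examples}

The first example shows that the inequality $\gamma\le d-1$ cannot be improved.

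\begin{example}\label{ex:ring}
Let $S=\{0,1,\dots,d\}$ and $P(x,x)=P(x,x+1)=1/2$, with addition modulo $d+1$. Let $f(0)=-1$ and $f=0$ elsewhere. Then $\rho_b=1/2$ has multiplicity $d$, and $\Lambda^*(0)=\log2$. Since $\Pr_1(Z_n\ge0)=2^{-n}\sum_{j<d}\binom nj$, we have $K_n\asymp n^{d-1}$.
\end{example}

In the second example the two terms of $\chi$ compete.

\begin{example}\label{ex:six}
Let $S=\{1,\dots,6\}$. From $1$ the chain moves to a uniform element of $\{1,3,5\}$, and from $2$ to a uniform element of $\{2,4,6\}$. From $4$ and $5$ it moves to $1$, and from $3$ and $6$ it moves to $2$. For $a\ge1$ and $0\le\delta<a$ let
\[
(f(1),\dots,f(6))=(0,\ 0,\ -a+\delta,\ -a-\delta,\ -1,\ -1).
\]
Here $\rho_b=1/3$ and $d=2$. Eliminating the last four states from the eigenvector equation leaves
\begin{align*}
(3\rho^2-\rho-e^{-\theta})\,v_\theta(1)&=e^{-\theta(a-\delta)}v_\theta(2),\\
(3\rho^2-\rho-e^{-\theta})\,v_\theta(2)&=e^{-\theta(a+\delta)}v_\theta(1).
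\end{align*}
Thus $3\rho^2-\rho=e^{-\theta}+e^{-a\theta}$ and $v_\theta(1)/v_\theta(2)=e^{\theta\delta}$. It follows that $\beta=0$ and $c=1$. Normalizing at state $2$, we have $h=\delta$ on $\{1,4,5\}$ and $h=0$ on $\{2,3,6\}$. The edges $(1,3)$ and $(2,4)$ cost $a$, the edges $(1,5)$ and $(2,6)$ cost $1$, and all other edges cost nothing.

The four edges out of $3,4,5,6$ form a forest of cost zero. Adding $(1,3)$ gives a forest with five edges, cost $a$ and $g=\delta$. Every forest with five edges, or with $g>0$, contains $(1,3)$ or $(2,4)$. Hence
\[
\psi(\tau)=(1-(a-\delta)\tau)_+-(1-a\tau)_+.
\]
This gives $\Delta_2=\delta$, and evaluating $\chi$ at its breakpoints gives
\[
\gamma=\max\Big\{0,\ \frac{2\delta+1-a}{2a},\ 1-a+\delta\Big\}.
\]
Three choices of the parameters are of interest.
\begin{itemize}
\item For $a=1$ we get $\gamma=\delta$, which can be any number in $[0,1)$.
\item For $(a,\delta)=(2,1)$ we get $K_n\asymp n^{1/4}$, so \eqref{eq:MA} fails.
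\item For $(a,\delta)=(3,1)$ we get $\gamma=0$, so \eqref{eq:MA} holds with the same $P$ and the same $S_b$. However $\Delta_2=1$. By Theorem~\ref{thm:shift}(b), $M_n(\theta)$ is unbounded and the conclusion of Theorem~\ref{thm:chernoff} is false. In this chain the missing factor exactly offsets the growth of the moment generating function.
\end{itemize}
\end{example}

\begin{thebibliography}{}

\bibitem[Akian et~al., 1998]{ABG98}
Akian, M., Bapat, R., and Gaubert, S. (1998).
\newblock Asymptotics of the Perron eigenvalue and eigenvector using max-algebra.
\newblock {\em C. R. Acad. Sci. Paris S\'er. I Math.}, 327(11):927--932.

\bibitem[Bahadur and Ranga~Rao, 1960]{BR60}
Bahadur, R.~R. and Ranga~Rao, R. (1960).
\newblock On deviations of the sample mean.
\newblock {\em Ann. Math. Statist.}, 31:1015--1027.

\bibitem[Br\'emont, 2003]{Bremont03}
Br\'emont, J. (2003).
\newblock Gibbs measures at temperature zero.
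\newblock {\em Nonlinearity}, 16(2):419--426.

\bibitem[Chazottes et~al., 2011]{CGU11}
Chazottes, J.-R., Gambaudo, J.-M., and Ugalde, E. (2011).
\newblock Zero-temperature limit of one-dimensional Gibbs states via renormalization: the case of locally constant potentials.
\newblock {\em Ergodic Theory Dynam. Systems}, 31(4):1109--1161.

\bibitem[Chebotarev and Agaev, 2002]{CA02}
Chebotarev, P. and Agaev, R. (2002).
\newblock Forest matrices around the Laplacian matrix.
\newblock {\em Linear Algebra Appl.}, 356:253--274.

\bibitem[Davisson et~al., 1981]{DLS81}
Davisson, L.~D., Longo, G., and Sgarro, A. (1981).
\newblock The error exponent for the noiseless encoding of finite ergodic Markov sources.
\newblock {\em IEEE Trans. Inform. Theory}, 27(4):431--438.

\bibitem[Dembo and Zeitouni, 1998]{DZ98}
Dembo, A. and Zeitouni, O. (1998).
\newblock {\em Large Deviations Techniques and Applications}.
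\newblock Springer, second edition.

\bibitem[Dolgopyat and Sarig, 2023]{DS23}
Dolgopyat, D. and Sarig, O. (2023).
\newblock {\em Local Limit Theorems for Inhomogeneous Markov Chains}.
\newblock Lecture Notes in Mathematics. Springer.

\bibitem[Fan et~al., 2012]{FGL12}
Fan, X., Grama, I., and Liu, Q. (2012).
\newblock Sharp large deviation probabilities for sums of independent bounded random variables.
\newblock arXiv:1206.2501.

\bibitem[Freidlin and Wentzell, 1984]{FW84}
Freidlin, M.~I. and Wentzell, A.~D. (1984).
\newblock {\em Random Perturbations of Dynamical Systems}.
\newblock Springer.

\bibitem[Gillman, 1993]{Gillman93}
Gillman, D. (1993).
\newblock A Chernoff bound for random walks on expander graphs.
\newblock In {\em 34th Annual Symposium on Foundations of Computer Science}, pages 680--691.

\bibitem[Kontoyiannis and Meyn, 2003]{KM03}
Kontoyiannis, I. and Meyn, S.~P. (2003).
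\newblock Spectral theory and limit theorems for geometrically ergodic Markov processes.
\newblock {\em Ann. Appl. Probab.}, 13(1):304--362.

\bibitem[Kreiss, 1962]{Kreiss62}
Kreiss, H.-O. (1962).
\newblock \"Uber die Stabilit\"atsdefinition f\"ur Differenzengleichungen die partielle Differentialgleichungen approximieren.
\newblock {\em BIT}, 2:153--181.

\bibitem[Le\'on and Perron, 2004]{LP04}
Le\'on, C.~A. and Perron, F. (2004).
\newblock Optimal Hoeffding bounds for discrete reversible Markov chains.
\newblock {\em Ann. Appl. Probab.}, 14(2):958--970.

\bibitem[Miller, 1961]{Miller61}
Miller, H.~D. (1961).
\newblock A convexity property in the theory of random variables defined on a finite Markov chain.
\newblock {\em Ann. Math. Statist.}, 32:1260--1270.

\bibitem[Moulos, 2019]{Moulos19}
Moulos, V. (2019).
\newblock Optimal best Markovian arm identification with fixed confidence.
\newblock In {\em 33rd Annual Conference on Neural Information Processing Systems}.

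\bibitem[Moulos, 2020]{Moulos20}
Moulos, V. (2020).
\newblock Finite-time analysis of round-robin Kullback-Leibler upper confidence bounds for optimal adaptive allocation with multiple plays and Markovian rewards.
\newblock arXiv:2001.11201.

\bibitem[Moulos and Anantharam, 2019]{MA19}
Moulos, V. and Anantharam, V. (2019).
\newblock Optimal Chernoff and Hoeffding bounds for finite state Markov chains.
\newblock arXiv:1907.04467.

\bibitem[Rao, 2019]{Rao19}
Rao, S. (2019).
\newblock The Littlewood-Offord problem for Markov chains.
\newblock arXiv:1904.13019.

\bibitem[Rogozin, 1961]{Rogozin61}
Rogozin, B.~A. (1961).
\newblock An estimate for concentration functions.
\newblock {\em Theory Probab. Appl.}, 6(1):94--97.

\bibitem[Talagrand, 1995]{Talagrand95}
Talagrand, M. (1995).
\newblock The missing factor in Hoeffding's inequalities.
\newblock {\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 31(4):689--702.

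\bibitem[Watanabe and Hayashi, 2017]{WH17}
Watanabe, S. and Hayashi, M. (2017).
\newblock Finite-length analysis on tail probability for Markov chain and application to simple hypothesis testing.
\newblock {\em Ann. Appl. Probab.}, 27(2):811--845.

\end{thebibliography}

\begin{appendices}
\section{Asymptotics of Perron-Frobenius Eigenvalues and Eigenvectors}\label{app:limit}

We prove Lemma~\ref{lem:limit} by the classical Newton polygon argument, with real exponents.

Let $\mathcal E$ be the ring of finite sums $\sum_ja_je^{\lambda_j\theta}$ with real $a_j,\lambda_j$. The real analytic functions on $\R$ form an integral domain. Inside its field of fractions, let $\mathcal A$ be the set of roots of nonzero polynomials with coefficients in $\mathcal E$. These are the elements algebraic over the fraction field of $\mathcal E$, so $\mathcal A$ is a field. It is also closed under differentiation. Indeed, if $\sum_kp_kG^k=0$ is a relation of least degree, then $\sum_kkp_kG^{k-1}\ne0$ and
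\[
G'=-\frac{\sum_kp_k'G^k}{\sum_kkp_kG^{k-1}}\in\mathcal A.
\]

\begin{lemma}\label{lem:newton}
Let $G\in\mathcal A$ be analytic on $\R$ and not identically zero. Then $G(\theta)e^{-r\theta}$ has a finite nonzero limit as $\theta\to\infty$, for some $r\in\R$. If $G$ is positive, then on $[-1,\infty)$ the function $G(\theta)e^{-r\theta}$ is bounded away from zero and infinity, and $\log G$ is Lipschitz.
\end{lemma}

\begin{proof}
Take a relation $\sum_kp_kG^k=0$, where the sum runs over nonzero coefficients $p_k\in\mathcal E$. After dividing by a power of $G$ we may assume that $p_0$ is among them. Each $p_k$ is asymptotic to its leading term $a_ke^{\lambda_k\theta}$. In particular $p_0(\theta)\ne0$, and hence $G(\theta)\ne0$, for large $\theta$.

The terms $p_kG^k$ sum to zero, so at each large $\theta$ the two largest in absolute value have a bounded ratio. Hence $|\log|G(\theta)|-r\theta|\le C$ for a fixed $C$ and one of the finitely many numbers $r=(\lambda_j-\lambda_k)/(k-j)$. These strips are eventually disjoint for distinct $r$. By continuity, a single $r$ works for all large $\theta$.

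Divide the relation by $e^{\theta\omega}$, where $\omega:=\max_k(\lambda_k+kr)$. We see that every limit point of $G(\theta)e^{-r\theta}$ is a root of the nonzero polynomial $\sum_{k:\lambda_k+kr=\omega}a_kz^k$. The limit points at infinity of a bounded continuous function form an interval. So there is exactly one, and it is nonzero by the previous paragraph.

If $G$ is positive, the bounds on $[-1,\infty)$ follow by continuity. The function $G'/G$ is analytic and belongs to $\mathcal A$, so it is either zero or asymptotic to $\kappa e^{r'\theta}$ with $\kappa\ne0$. Since $\log G(\theta)=O(\theta)$ as $\theta\to\infty$, we must have $r'\le0$. Thus $G'/G$ is bounded on $[-1,\infty)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
The characteristic polynomial of $\tilde P_\theta$ has coefficients in $\mathcal E$. Hence $\rho$, $\Lambda'=\rho'/\rho$ and $\Lambda''$ belong to $\mathcal A$. By the Perron-Frobenius theorem, each column of the adjugate of $\rho(\theta)I-\tilde P_\theta$ is a nonzero multiple of $v_\theta$. So $v_\theta(x)$ is a ratio of two entries of this adjugate, and it belongs to $\mathcal A$.

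Apply Lemma~\ref{lem:newton} to the positive analytic functions $v_\theta(x)$ and $\Lambda''(\theta)$. This gives part (c), together with $v_\theta(x)\asymp e^{\theta h(x)}$ and $\Lambda''(\theta)\asymp e^{-c\theta}$. Since $\Lambda'$ is bounded by $\max_x|f(x)|$, we must have $c>0$. Integrating over $[\theta,\infty)$ gives $\beta-\Lambda'(\theta)\asymp e^{-c\theta}$, which completes (b). A second integration shows that $\Lambda(\theta)-\theta\beta$ is bounded on $[-1,\infty)$, which completes (a).
\end{proof}
\end{appendices}

\end{document}
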